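# Beyond Finite Grids: the Edge of Stability as the Limit of Sample Splitting in Learning Rate Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyperparameters chosen on a validation set are asymptotically optimal when there are finitely many candidates, and it is natural to expect the same of one continuous hyperparameter. In this paper, we determine how far this expectation holds for the learning rate of stochastic gradient descent. For convex $\beta$-smooth losses, sample splitting can tune the learning rate over a whole interval as long as the interval ends at or before the stability limit $2/\beta$. We prove that this threshold is exact. Arbitrarily close above it, Huber regression with Gaussian noise can select a model whose risk is bounded away from zero, although the best risk tends to zero. An equispaced grid of $e^{\alpha n}$ rates, for any $\alpha>0$, suffices for this failure, whereas $e^{o(n)}$ candidates never do. We also give a tanh network trained with the squared loss for which selection fails with probability tending to one.

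## 1 Introduction

The learning rate of a neural network is usually chosen by splitting the sample: several networks are trained on one part and compared on the other. Gong and Zhang (2023) justified this practice by showing that the selected network is asymptotically as good as the best candidate. Their candidate set is fixed and finite. They consider this reasonable for the learning rate because searches use grids, and they leave growing candidate sets and growing networks to future work. We first review three lines of research that bear on this extension.

Györfi et al. (2002) and van der Vaart et al. (2006) gave oracle inequalities in which a finite candidate set $\Lambda$ costs about $\log|\Lambda|/n$. Lecué and Mitchell (2012) treated continuous sets. Feng and Simon (2019) showed that a continuous hyperparameter costs about as much as one ordinary parameter, up to the logarithm of a Lipschitz constant. For iterative training, the available constants can be exponential in the number of steps (Bao et al., 2021). Overfitting a validation set with many candidates is a familiar danger (Ng, 1997; Cawley and Talbot, 2010). Lawrence et al. (2025) gave a failure of standard selection that exploits unbounded losses.

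Gupta and Roughgarden (2017) studied the choice of a step size from a sample of optimization tasks. Sharma (2025) extended their bounds to piecewise polynomial and Pfaffian objectives. The lower bounds closest to ours are those of Sharma (2026), who shatters a number of tasks linear in the number of iterations, using specially built and possibly discontinuous objectives. Le et al. (2026) gave related bounds for structured tuning problems. These results concern collections of tasks. They do not show that validation selects a bad predictor when training and validation data come from one regression model.

Another line of research concerns large learning rates. Cohen et al. (2021) observed that networks train near the stability limit. Chaotic training has been analyzed by Kong and Tao (2020), Chen et al. (2024) and Tuci et al. (2026), and Sohl-Dickstein (2024) found fractal dependence on learning rates numerically.

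In this paper, we show that such chaos destroys the optimality of sample splitting, and we locate the point at which this becomes possible. For smooth convex losses, an entire interval of learning rates can be tuned safely in every problem if and only if it ends at or before $2/\beta$. Above that value, the sufficient condition $\log|\Lambda|=o(n)$ cannot be weakened to $\log|\Lambda|\le\alpha n$ for any $\alpha>0$. To our knowledge, neither sharpness statement was known.

Our upper bound combines known arguments, notably the nonexpansiveness used by Hardt et al. (2016) and the discretization of Feng and Simon (2019). The lower bounds are the contribution. Piantadosi (2018) used a purpose-built chaotic map to fit data with one real parameter, whereas here the map is ordinary training on random data. We borrow interval coverings from Li and Yorke (1975), and the idea of following parameter intervals along an expanding orbit from Jakobson (1981) and Benedicks and Carleson (1985).

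Section 2 describes the setting, and Section 3 states and interprets the results. Section 4 gives the two examples behind the lower bounds, and Section 5 concludes. The proofs are in the Appendices.

## 2 Preliminaries

Let $S_{train}$, $S_{val}$ and $S_0$ be independent i.i.d. samples of $(X,Y)$, of sizes $n$, $n$ and $n_0$. Write $f^*(x)=E(Y\mid X=x)$. The distribution and the number of weights may depend on $n$.

A network $f(\cdot,w)$ is trained by stochastic gradient descent (SGD) from a fixed initial point:
$$w^{(t+1)}=w^{(t)}-\lambda\theta_t\nabla\ell_t(w^{(t)}),\qquad t=1,\dots,T. \tag{1}$$
Here $\ell_t$ is the average training loss on the $t$-th mini-batch, and $\theta_t\in[0,1]$ is a fixed schedule. The *constant schedule* is $\theta_t\equiv1$. For $T=n$, the *cool-down schedule* has $\theta_t=1$ for $t\le n-\lfloor\sqrt n\rfloor$ and $\theta_t=n^{-1/3}$ afterwards.

The only hyperparameter is the learning rate $\lambda$, which ranges over a compact set $\Lambda=\Lambda_n\subset[0,\bar\lambda]$. We call $\Lambda$ *$h$-dense* if it meets every closed subinterval of $[0,\bar\lambda]$ of length $h$. Equispaced grids of mesh at most $h$ are examples, and so is $[0,\bar\lambda]$ itself.

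With $\hat f_\lambda=f(\cdot,w^{(T+1)})$, define the validation loss, the risk and the test loss by
$$L_n(\lambda)=\frac1n\sum_{S_{val}}\{\hat f_\lambda(X)-Y\}^2,\qquad R(\lambda)=\int(\hat f_\lambda-f^*)^2\,dP_X,\qquad L_0(\lambda)=\frac1{n_0}\sum_{S_0}\{\hat f_\lambda(X)-f^*(X)\}^2 .$$
Let $\hat\lambda$ be any minimizer of $L_n$ on $\Lambda$, and let $\xi_n=\inf_\Lambda R$. Limits are taken as $n\to\infty$. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

## 3 Theoretical Results

### 3.1 Optimality of the Selected Learning Rate

The constants $M$, $\beta$ and $\bar\lambda$ below do not depend on $n$.

**Assumption 1.** We have $|f|\le M$, $|f^*|\le M$ and $|f(x,w)-f(x,\tilde w)|\le M\|w-\tilde w\|$. The noise $\varepsilon=Y-f^*(X)$ satisfies $E\{\exp(\varepsilon^2/M^2)\mid X\}\le2$.

**Assumption 2.** Each $\nabla\ell_t$ is $\beta$-Lipschitz and has norm at most $M$.

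**Assumption 3.** Each $\ell_t$ is convex.

Assumption 1 excludes failures caused by heavy tails or exploding predictions. Assumption 3 covers, for instance, training a last layer with the logistic or the Huber loss. We do not require the weights to converge.

Set $\rho=\max(1,\bar\lambda\beta-1)$ if Assumption 3 holds, and $\rho=1+\bar\lambda\beta$ otherwise. Define
$$D_n=1+\min\{\log|\Lambda|,\ \log(nT)+T\log\rho\},\qquad \bar n=\min(n,n_0).$$

**Theorem 1.** *Under Assumptions 1 and 2,*
$$E\{R(\hat\lambda)-\xi_n\mid S_{train}\}\le C\Big(\sqrt{\xi_nD_n/n}+D_n/n\Big).$$
*The same bound, with $\bar n$ in place of $n$, holds for $E\{L_0(\hat\lambda)-\inf_\Lambda L_0\mid S_{train}\}$. If $D_n/(\bar n\xi_n)=o_p(1)$, then $L_0(\hat\lambda)/\inf_\Lambda L_0=1+o_p(1)$.*

Suppose that the number of epochs is fixed, so that $T=O(n)$. Theorem 1 then gives $R(\hat\lambda)-\xi_n=o_p(1)$ under either of two conditions:

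- **(a)** the losses are convex and $\bar\lambda\beta\le2$;
- **(b)** $\log|\Lambda|=o(n)$.

Under (a), $D_n=O(\log n)$ even when $\Lambda$ is an interval.

### 3.2 Loss of Optimality beyond the Edge of Stability

Our main result shows that conditions (a) and (b) are sharp simultaneously.

**Theorem 2.** *Let $0<\delta\le1/5$, $\alpha>0$ and $p<1$. There are a constant $c>0$ and a sequence of Huber regression problems with Gaussian noise, trained by one pass of SGD, that satisfy Assumptions 1–3 with*
$$\bar\lambda\beta\le2+6\delta$$
*and have the following properties whenever $\Lambda_n$ is $e^{-\alpha n}$-dense.*

1. *Under the constant schedule, $\xi_n=o_p(1)$ and $\liminf\Pr\{R(\hat\lambda)\ge c\}>0$.*
2. *Under the cool-down schedule, $\xi_n=o_p(1)$ and $\liminf\Pr\{R(\hat\lambda)\ge c\}\ge p$.*

Thus the constant 2 in (a) cannot be increased, and $o(n)$ in (b) cannot be replaced by any positive multiple of $n$. The next theorem treats a nonlinear network with the squared loss and an arbitrary training protocol.

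**Theorem 3.** *Fix a number of epochs $P$ and a batch size $B$, and let $n$ run through the multiples of $B$. There are constants $\bar\lambda,\alpha,c>0$ and a sequence of tanh networks with two hidden units that satisfy Assumptions 1 and 2 and have the following property. When they are trained with the squared loss and the constant schedule, and $\Lambda_n$ is $e^{-\alpha n}$-dense,*
$$\xi_n=o_p(1)\qquad\text{and}\qquad\Pr\{R(\hat\lambda)\ge c\}\to1 .$$

Gong and Zhang (2023, Theorem 2) state three forms of optimality for the test loss. All three fail in these examples.

**Corollary 4.** *In the settings of Theorems 2 and 3, let $n_0\to\infty$. Then $L_0(\hat\lambda)/\inf_\Lambda L_0$ is not bounded in probability, and*
$$E\Big\{\frac{L_0(\hat\lambda)}{\inf_\Lambda L_0}\Big\}\to\infty,\qquad \frac{E\{L_0(\hat\lambda)\}}{E\{\inf_\Lambda L_0\}}\to\infty .$$

Here a positive number divided by zero is $\infty$. The corollary does not contradict their theorem, which keeps $\Lambda$ and the network fixed. It limits the extension they propose. They also require the best risk not to vanish too quickly, but imposing this does not restore optimality. Appendix A modifies both examples so that $\xi_n$ tends to a positive constant while the gap $R(\hat\lambda)-\xi_n$ is unchanged.

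### 3.3 Error Decomposition Interpretation

With $e_\lambda=\hat f_\lambda-f^*$, the validation loss decomposes as
$$L_n(\lambda)-\frac1n\sum_{i}\varepsilon_i^2=\frac1n\sum_i e_\lambda(X_i)^2-\frac2n\sum_i e_\lambda(X_i)\varepsilon_i . \tag{2}$$
The first term on the right estimates the risk. The second rewards agreement with the validation noise, and selection works when this term is uniformly small.

Above the stability limit, one direction of the weights can be repeatedly stretched and folded. Successive digits of $\lambda$ then control successive training residuals. SGD records these residuals in the remaining weights, so a suitable $\lambda$ aligns a number of weights proportional to $n$ with the validation noise. If the recorded values have small amplitude $\gamma$, the second term of (2) is of order $\gamma$ and the first is of order $\gamma^2$. Such a network beats $f^*$ itself on the validation set, and therefore beats every accurate network.

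## 4 Examples

In both examples, the input is a category $\kappa$, uniform on $\{1,\dots,K\}$ with $K=qn$ for a fixed integer $q\ge4$. The response is $Y=\mu+Z$, where $Z$ is symmetric noise independent of $\kappa$. Thus $f^*\equiv\mu$. The weights are $w=(w_0,w_1,\dots,w_K)$, and $a>0$ is a small constant.

### 4.1 A Linear Unit with the Huber Loss

For Theorem 2, let $Z\sim N(0,1)$ and $\mu\ge2$. The loss of an observation is the Huber function of $w_0+aw_\kappa-Y$, whose derivative is
$$\psi(x)=\max\{-1,\min(x,1)\}.$$
This is linear regression with an intercept and one-hot features. Training starts at $w=0$ and makes one pass with batch size one. The prediction $f(\kappa,w)$ is $w_0+aw_\kappa$ clipped to $[0,2\mu]$; the clipping is not used in training. We take $\bar\lambda=2+5\delta$.

### 4.2 A Network with Two Hidden Units

For Theorem 3, let $\mu=0$, let $Z=\pm\sigma$ with equal probabilities, and let
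$$f(\kappa,w)=\tanh(w_0)+a\tanh(w_\kappa).$$
One hidden unit has only a bias, the other reads the one-hot input, and the output weights are fixed. The loss is $(f-Y)^2/2$. Each epoch visits the training sample in an order independent of the data, either fixed or reshuffled. Initially $w_k=0$ for $k\ge1$, and $w_0$ is a constant specified in the proof.

## 5 Conclusion

Restricting the learning rate to a moderate grid is a necessary safeguard in general. For smooth convex training, the restriction can be removed up to the stability limit and no further. Beyond that limit, one real hyperparameter can overfit a validation set as a linear number of free parameters would.

Our examples use a number of weights proportional to $n$ and learning rates specified to order $n$ digits. They mark the limit of the theory and do not predict failure of an ordinary grid search. We have not optimized the constants, and the probability in Theorem 2(1) is small. Two questions remain open. The first is the exact order of the worst excess risk as $\bar\lambda\beta\downarrow2$. The second is whether a coarse-to-fine search that sees only validation losses can reach the harmful learning rates in polynomially many runs.

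## Appendix A. Verifying the Assumptions for the Examples

In Section 4.1, the feature vector has squared norm $1+a^2$. The function $\psi$ is nondecreasing, 1-Lipschitz and bounded by 1. Hence Assumptions 2 and 3 hold with $\beta=1+a^2$. The clipping and the Gaussian noise give Assumption 1.

In Section 4.2, the loss of an observation depends on two coordinates of $w$ through $\tanh$. This function and its first two derivatives are bounded, and $Y$ is bounded. Assumptions 1 and 2 follow.

To obtain a positive best risk, append to the input a coordinate $X'=\zeta\operatorname{sign}(Z)$ that the network ignores. Here $\zeta$ is an independent sign with positive mean. Then $f^*=\mu+\vartheta X'$ with $\vartheta=E\zeta\cdot E|Z|$. Training and validation are unchanged, and every $R(\lambda)$ increases by $\vartheta^2$.

## Appendix B. Proof of Theoretical Results

### B.1 Supporting Lemmas

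We use the notation of Section 4 and write $\sigma^2=EZ^2$. In both examples, $E|Z|\ge0.7\sigma$.

Let $\nu_k$ be the number of training observations in category $k$. Then $\sum_k\nu_k^2$ equals $n$ plus twice the number of pairs sharing a category. The indicators of these pairs are pairwise independent, so Chebyshev's inequality gives
$$\Pr\Big(\sum_k\nu_k^2\le2n\Big)\to1. \tag{3}$$

Let $V_k$ be the sum of the validation noises in category $k$. Let $s_k$ be its sign, with ties broken by independent fair coins. By symmetry, the $s_k$ are i.i.d. uniform signs. They are independent of the training sample, the validation categories and $(|V_k|)_k$ jointly.

**Lemma 5.** *Let $\lambda^*$, an event $\Omega_n$ and uniformly bounded variables $b,v_1,\dots,v_K$ be determined by the training sample, the signs $(s_k)$ and independent auxiliary randomness. Suppose that on $\Omega_n$ we have $\lambda^*\in\Lambda$, $\hat f_{\lambda^*}(k)-\mu=b+v_k$ for all $k$, and*
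$$\frac1{qn}\Big(\sigma\sum_ks_kv_k-2\sum_kv_k^2\Big)-2b^2\ge\Gamma, \tag{4}$$
*where $\Gamma>0$ is a constant. Then $\Pr[\Omega_n\cap\{R(\hat\lambda)<\Gamma^2/(5q\sigma^2)\}]\to0$.*

*Proof.* Condition on the variables that determine $\lambda^*$. On $\Omega_n$, the first term on the right of (2) at $\lambda^*$ is at most
$$2b^2+\frac2n\sum_{i}v_{\kappa_i}^2=2b^2+\frac2{qn}\sum_kv_k^2+O_p(n^{-1/2}).$$
The sum in the second term is $b\sum_kV_k+\sum_ks_kv_k|V_k|$, and its first part is $O_p(\sqrt n)$.

For the second part, hold the coefficients $s_kv_k$ fixed. Replacing one validation observation, with noise $Z_i$, by an independent copy, with noise $\tilde Z_i$, changes this part by at most $C(|Z_i|+|\tilde Z_i|)$. The Efron–Stein inequality therefore bounds its variance by $Cn$. Its mean is $E|V_1|\sum_ks_kv_k$. Considering the event that category 1 contains exactly one validation observation gives
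$$E|V_1|\ge q^{-1}(1-q^{-1})E|Z|\ge\sigma/(2q).$$
By (4), the left side of (2) at $\lambda^*$ is at most $-\Gamma+o_p(1)$ on $\Omega_n$. The same is then true at $\hat\lambda$.

On the other hand, $R(\lambda)=K^{-1}\sum_ke_\lambda(k)^2$. By the Cauchy–Schwarz inequality, for every $\lambda$ the left side of (2) is at least
$$-2\{qR(\lambda)\}^{1/2}\Big(n^{-1}\sum_kV_k^2\Big)^{1/2}.$$
The cross terms $Z_iZ_j$ in $\sum_kV_k^2$ have a sum with second moment $O(n)$. Hence $n^{-1}\sum_kV_k^2\to\sigma^2$ in probability. Comparing the two bounds proves the lemma. ∎

**Lemma 6.** *Let $x_{t+1}=x_t-\lambda H_t+d_t$ for $t=1,\dots,j$, with $|H_t|\le1$. Suppose that $H_t\operatorname{sign}(x_t)\ge c>0$ whenever $|x_t|\ge\tau>0$. If $\lambda cj\ge|x_1|$, then*
$$|x_{j+1}|\le\tau+2e+\lambda,\qquad\text{where } e=\max_{i\le j}\Big|\sum_{t\le i}d_t\Big|.$$

*Proof.* Put $y_t=x_t-\sum_{i<t}d_i$, so that $y_{t+1}=y_t-\lambda H_t$. If $|y_t|\ge\tau+e$, then $x_t$ has the sign of $y_t$ and $|x_t|\ge\tau$. In that case $|y_{t+1}|\le\max(|y_t|-\lambda c,\lambda)$. Otherwise $|y_{t+1}|\le\tau+e+\lambda$. Induction gives $|y_{t+1}|\le\max(|x_1|-t\lambda c,\ \tau+e+\lambda)$. ∎

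### B.2 Proof of Theorem 1

Each gradient step in (1) is a $\rho$-Lipschitz map. Without convexity this is immediate. With convexity, let $x=w-\tilde w$ and $g=\nabla\ell_t(w)-\nabla\ell_t(\tilde w)$. Co-coercivity states that $\langle g,x\rangle\ge\|g\|^2/\beta$. For $0\le\lambda\le\bar\lambda$, it gives
$$\|x-\lambda g\|^2\le\|x\|^2+\lambda(\lambda-2/\beta)\|g\|^2\le\rho^2\|x\|^2 .$$
By induction, $\sup_x|\hat f_\lambda(x)-\hat f_{\tilde\lambda}(x)|\le M^2T\rho^T|\lambda-\tilde\lambda|$. Thus there is $\Lambda'\subset\Lambda$ with $\log|\Lambda'|\le CD_n$ whose networks approximate all the others uniformly within $1/n$.

Condition on $S_{train}$, and denote the right side of (2) by $\bar W(\lambda)$. It is an average of i.i.d. variables with mean $R(\lambda)$. For $k\ge2$, their $k$-th absolute moments are at most $k!\,C^kR(\lambda)$. Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) gives, with probability at least $1-2e^{-x}$,
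$$|\bar W(\lambda)-R(\lambda)|\le C\{\sqrt{R(\lambda)x/n}+x/n\}.$$
Fix $0<\tau\le1/2$. The last bound is at most $\tau R(\lambda)+Cx/(\tau n)$. A union bound on $\Lambda'$, integration in $x$ and the uniform approximation show that
$$\Delta=\sup_\Lambda\{|\bar W-R|-\tau R\}_+\quad\text{satisfies}\quad E(\Delta\mid S_{train})\le CD_n/(\tau n).$$
Since $\hat\lambda$ minimizes $\bar W$, we have $(1-\tau)R(\hat\lambda)\le(1+\tau)\xi_n+2\Delta$. Therefore $R(\hat\lambda)-\xi_n\le4\tau\xi_n+4\Delta$. Optimizing $\tau$ proves the first claim.

The same argument without noise applies to $L_0$. It gives a variable $\Delta_0$ with conditional mean at most $CD_n/(\tau\bar n)$, such that
$$L_0(\hat\lambda)\le(1+\tau)R(\hat\lambda)+\Delta_0,\qquad \inf_\Lambda L_0\ge(1-\tau)\xi_n-\Delta_0 .$$
Subtracting and optimizing $\tau$ proves the second claim. The third follows from the second and from the lower bound on $\inf_\Lambda L_0$ with $\tau=1/2$. ∎

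### B.3 Proof of Theorem 2

Use the example of Section 4.1, and assume without loss of generality that $p\ge3/4$. Put $\gamma=a^2\le\delta^2/3$, so that $\bar\lambda\beta\le2+6\delta$.

Write $b_t=w_0^{(t)}-\mu$ and $u_{t,k}=aw_k^{(t)}$, and let $(\kappa_t,Z_t)$ describe the $t$-th training observation. With
$$z_t=b_t+u_{t,\kappa_t},\qquad g_t=\psi(z_t-Z_t),$$
the updates are
$$b_{t+1}=b_t-\lambda\theta_tg_t,\qquad u_{t+1,\kappa_t}=u_{t,\kappa_t}-\lambda\theta_t\gamma g_t .$$
The other $u_{t,k}$ do not change. All these quantities are functions of $\lambda$, and a prime denotes differentiation in $\lambda$.

Call step $t$ *fresh* if $\kappa_t$ has not appeared before. Set $\tilde s_t=s_{\kappa_t}$ at fresh steps, and let $\tilde s_t$ be a new independent sign otherwise. The $\tilde s_t$ are i.i.d. and independent of the training sample. Let $\mathcal F_t$ be generated by the observations and the signs $\tilde s_j$ before step $t$.

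We use constants $h\le1/6$, $q\ge20$, $d\ge2$ and an integer $r\ge\max(14,1/\delta)$. They are chosen in this order, and $\gamma$ is chosen last. Set
$$\mu=d+r\bar\lambda,\qquad \omega=1+3\delta,\qquad m=\lfloor\min(\alpha,1)n/4\rfloor .$$
For large $n$, both schedules have $\theta_t=1$ for $t\le m$.

**Step 1: the initial interval.** Let $\mathcal E$ be the event that the first $r$ steps are fresh and that $Z_t\ge1-d-2(r+1-t)$ for all $t\le r$. Uniformly in $r$, a large $d$ ensures
$$\Pr(\mathcal E^c)\le(1-p)/2+o(1).$$
On $\mathcal E$, induction gives $g_t=-1$ for all $t\le r$ and $\lambda\le\bar\lambda$. Hence $b_{r+1}=-\mu+r\lambda$ and $|u'_{r+1,k}|\le\gamma$.

Put $I_{r+1}=[\bar\lambda-h/r,\bar\lambda]\subset[2+4\delta,3]$. Then $b_{r+1}(I_{r+1})=[-d-h,-d]$. Steps 2–6 take place on $\mathcal E$.

**Step 2: derivative estimates.** Define
$$U_t=\max_k|u'_{t,k}|,\qquad Q_t=|b_t'|-U_t/\delta,$$
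so that $Q_{r+1}\ge r-1$. Call a subinterval of $I_{r+1}$ *regular at time $t$* if $b_t$ and all $u_{t,k}$ are polynomials on it and $Q_t\ge r/2$ there. On such an interval,
$$|b'_t|\ge r/2,\qquad (1-\delta)|b_t'|\le|z_t'|\le(1+\delta)|b_t'|.$$
In particular, $b_t$ and $z_t$ are strictly monotone.

Call the step *active* on a subinterval if $|z_t-Z_t|\le1$ throughout it. In that case,
$$b'_{t+1}=(1-\lambda)b_t'-\lambda u'_{t,\kappa_t}-g_t,\qquad u'_{t+1,\kappa_t}=(1-\lambda\gamma)u'_{t,\kappa_t}-\lambda\gamma b_t'-\gamma g_t .$$
Therefore $|b'_{t+1}|\ge(1+4\delta)|b_t'|-3U_t-1$ and $U_{t+1}\le U_t+\delta^2|b_t'|+\delta$. Using $U_t\le\delta|b_t'|$, we obtain
$$Q_{t+1}\ge\omega Q_t-2,\qquad (1+\delta)(1-2/r)\le|b'_{t+1}/b_t'|\le3. \tag{5}$$
Call the step *inactive* if $g_t\equiv1$ or $g_t\equiv-1$ on the subinterval. Then $b'_{t+1}=b_t'-g_t$ and $U_{t+1}\le U_t+\gamma$, so
$$Q_{t+1}\ge Q_t-2,\qquad 1-2/r\le|b'_{t+1}/b_t'|\le1+2/r. \tag{6}$$

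**Step 3: nested intervals.** We construct $\mathcal F_t$-measurable closed intervals $I_{r+1}\supset I_{r+2}\supset\cdots$. The length $W_t$ of $b_t(I_t)$ will never exceed $3h$. Given a regular $I_t$ with $t\le m$, apply the following rules.

1. *Fold.* The interval $z_t(I_t)$ has length at most $3.6h<2$, so it contains at most one of the points $Z_t\pm1$. If it contains one, cut $I_t$ there and keep the part with the longer $b_t$-image. Call the resulting interval $\tilde I_t$; without a fold, $\tilde I_t=I_t$. The step is either active or inactive on $\tilde I_t$.

2. *Split.* Suppose that the step is active and that $b_t(\tilde I_t)$ has length at least $h$. Divide $\tilde I_t$ into three parts with $b_t$-images of equal length. Let $g_t^\circ$ be the value of $g_t$ where $b_t$ equals the midpoint of $b_t(\tilde I_t)$. On the two outer parts, $g_t-g_t^\circ$ has opposite signs and absolute value at least $(1-\delta)h/6\ge h/8$. Keep the outer part on which
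$$-\tilde s_t(g_t-g_t^\circ)\ge h/8. \tag{7}$$

3. *Trim.* If the step is inactive and $b_{t+1}(\tilde I_t)$ is longer than $3h$, shorten the interval until this length equals $3h$.

What remains is $I_{t+1}$. By (5), active steps also preserve $W_{t+1}\le3h$.

Let $A_t$, $F_t$ and $S_t$ indicate an active step, a fold and a split. Put $N_t=\sum_{j=r+1}^{t-1}A_j$. Inequalities (5) and (6) give
$$\omega^{-N_t}Q_t\ge r-1-2\sum_{j=r+2}^t\omega^{-N_j}.$$
We *abort* at the first $t\le m+1$ for which $2\sum_{j=r+2}^t\omega^{-N_j}>r/4$, and then replace $I_t$ by its left endpoint. Before an abort, every $I_t$ is regular.

Suppose that there is no abort. A trimmed interval has $W_{t+1}=3h\ge W_t$, so at every step
$$\log\frac{W_{t+1}}{W_t}\ge A_t\log(1+\delta)-F_t\log2-S_t\log3-\frac4r. \tag{8}$$
Also $W_{t+1}\ge W_t/7$ and $|b'_{t+1}|\le3|b_t'|$. Hence $I_{m+1}$ has length at least $h\,21^{-m}/r$, which exceeds $e^{-\alpha n}$ for large $n$. We replace $I_{m+1}$ by its smallest point in $\Lambda_n$.

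In either case we reach a single point $\lambda^*$. From then on we set $I_t=\{\lambda^*\}$ and $F_t=S_t=0$, and $A_t$ indicates the event $|z_t-Z_t|\le1$.

**Step 4: there are linearly many splits.** Let $\bar b_t=\sup_{I_t}|b_t|$, and consider a step $t>r$ with $\theta_t=1$. Always $\bar b_{t+1}\le\bar b_t+3$. Given $\mathcal F_t$, the step is fresh with probability at least $1-1/q$. There are two cases.

- If $\bar b_t\ge5$, a fresh step with $|Z_t|\le3$ has $g_t=\operatorname{sign}(b_t)$ throughout $I_t$, and so $\bar b_{t+1}\le\bar b_t-2$. This has conditional probability at least $0.9$.
- If $\bar b_t<5$, a fresh step with $Z_t$ within $1/2$ of a given point of $b_t(I_t)$ is active. This has conditional probability at least an absolute constant $p_0>0$.

Choose $\eta>0$, depending only on $\delta$, such that
$$0.9e^{-2\eta}+0.1e^{3\eta}\le e^{-\eta},\qquad e^{3\eta}\{1-p_0(1-1/\omega)\}\le e^{-\eta}.$$
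In both cases, the conditional expectation of $e^{\eta\bar b_t}\omega^{-N_t}$ decreases by at least the factor $e^{-\eta}$. Consequently,
$$E(\omega^{-N_t}\mid\mathcal E)\le e^{\eta(d+1)}e^{-\eta(t-r-1)}. \tag{9}$$
The two cases also give $E(e^{\eta\bar b_{t+1}}\mid\mathcal F_t)\le e^{-\eta}e^{\eta\bar b_t}+e^{8\eta}$. As long as the schedule equals one, it follows that
$$E(e^{\eta\bar b_t}\mid\mathcal E)\le C. \tag{10}$$

The sum of (9) over $t$ is bounded independently of $r$. By Markov's inequality, a large $r$ makes the probability of an abort at most $(1-p)/2$. Let $\mathcal G$ be the event that $\mathcal E$ holds and there is no abort. Then $\Pr(\mathcal G)\ge p-o(1)$.

Put $c_1=\eta/(2\log\omega)$. By (9) and Markov's inequality, $N_{m+1}\ge c_1m$ except with probability $o(1)$.

The Gaussian density is below $0.4$, so a fold has conditional probability at most $2(3.6h)(0.4)\le3h$. By Chebyshev's inequality for martingales, $\sum_tF_t\le4hm$ except with probability $o(1)$.

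Take $h$ small and $r$ large enough that $4h$ and $4/r$ are both at most $c_1\log(1+\delta)/8$. Summing (8) and using $W_{m+1}\le3W_{r+1}$, we obtain on $\mathcal G$, except with probability $o(1)$,
$$\sum_tS_t\ge c_2m,\qquad c_2=c_1\log(1+\delta)/2. \tag{11}$$

**Step 5: correlation with the validation signs.** From here through Step 7, all iterates are evaluated at $\lambda^*$. By (7),
$$-\sum_{t=1}^n\theta_t\tilde s_tg_t\ge\frac h8\sum_tS_t-\sum_{t:S_t=1}\tilde s_tg_t^\circ-\sum_{t:S_t=0}\theta_t\tilde s_tg_t ,$$
where $S_t=0$ for $t\le r$.

Given the training sample, $S_tg_t^\circ$ is determined by the earlier signs. The second sum is therefore a martingale with second moment at most $n$.

The construction reads $\tilde s_t$ only when $S_t=1$, and it decides whether to read a sign without seeing that sign. Given the training sample and the signs that were read, $\lambda^*$ is fixed and the unread signs are still i.i.d. and uniform. The third sum therefore also has second moment at most $n$.

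With probability tending to one, at most $2n/q$ steps are not fresh. Replacing $\tilde s_t$ by $s_{\kappa_t}$ thus changes the left side by at most $4n/q$. Put $c_3=hc_2\min(\alpha,1)/64$ and take $q\ge8/c_3$. Write $u_k=u_{n+1,k}$. By (11), on $\mathcal G$ and except with probability $o(1)$,
$$\sum_ks_ku_k=-\lambda^*\gamma\sum_t\theta_ts_{\kappa_t}g_t\ge2c_3\gamma n,\qquad \sum_ku_k^2\le18\gamma^2n. \tag{12}$$
The second inequality follows from $|u_k|\le3\gamma\nu_k$ and (3).

**Step 6: the final intercept.** Let $\tau^2=c_3\gamma/(8q)$. Choose $\gamma\le\min(\delta^2/3,c_3/72)$ so small that $19\gamma/q\le\tau\le1/2$. We bound the probability that $|b_{n+1}|\le\tau$.

*Constant schedule.* By (10), there is a fixed integer $j$ such that the event $\mathcal G\cap\{|b_{n-j+1}|\le j\}$ has probability at least $1/3$ for large $n$. Consider a fresh step with $|b_t|\le j$.

- If $|b_t|\ge3/2$, require $\lambda^*g_t\operatorname{sign}(b_t)\in[1,2]$.
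- If $|b_t|<3/2$, require $|\lambda^*g_t-b_t|\le\tau$.

Each requirement holds for $Z_t$ in a subinterval of $[-j-1,j+1]$ of length at least $2\tau/3$. Each implies $|b_{t+1}|\le\max(|b_t|-1,\tau)$. The last $j$ steps are all fresh and meet these requirements with conditional probability bounded away from zero. Hence
$$\liminf\Pr(\mathcal G\cap\{|b_{n+1}|\le\tau\})>0 .$$

*Cool-down schedule.* The function $\bar\psi(x)=E\psi(x-Z)$ is odd, increasing and 1-Lipschitz, and $\bar\psi(x)\ge x/3$ on $[0,1]$. Put $H_t=E(g_t\mid\mathcal F_t)$. Then
$$|H_t-\bar\psi(b_t)|\le K^{-1}\sum_k|u_{t,k}|\le\lambda^*\gamma/q\le3\gamma/q. \tag{13}$$
Thus $H_t\operatorname{sign}(b_t)\ge3\gamma/q$ whenever $|b_t|\ge18\gamma/q$.

Apply Lemma 6 to the last $\lfloor\sqrt n\rfloor$ steps, whose step size is $\lambda^*n^{-1/3}$. The initial value is $O_p(1)$ by (10), and the sum of the step sizes diverges. The errors $d_t=-\lambda^*n^{-1/3}(g_t-H_t)$ are martingale differences, so Doob's inequality gives $e=O_p(n^{-1/12})$. Hence $|b_{n+1}|\le18\gamma/q+o_p(1)$, and
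$$\liminf\Pr(\mathcal G\cap\{|b_{n+1}|\le\tau\})\ge p .$$

**Step 7: the selected risk.** Let $\Omega_n$ be the event that $\mathcal G$, (12) and $|b_{n+1}|\le\tau$ all hold. On $\Omega_n$, write the clipped prediction error as $b_{n+1}+v_k$. Then $|v_k|\le|u_k|$, and $v_k=u_k$ when $|u_k|\le1$. In particular $|v_k-u_k|\le u_k^2$.

By (12), $\sum_ks_kv_k\ge c_3\gamma n$ and $\sum_kv_k^2\le18\gamma^2n$. The left side of (4) is therefore at least
$$(c_3\gamma-36\gamma^2)/q-2\tau^2\ge c_3\gamma/(4q).$$
Lemma 5 and Step 6 give both claims about $R(\hat\lambda)$.

**Step 8: the best risk.** Choose a deterministic $\lambda_n\in\Lambda_n\cap[n^{-3/4},2n^{-3/4}]$. At this rate, the calculation in (13) gives $|H_t-\bar\psi(b_t)|\le\lambda_n\gamma/q\to0$.

Apply Lemma 6 to the first $n-\lfloor\sqrt n\rfloor$ steps, with an arbitrarily small fixed tolerance. Here $\lambda_nn\to\infty$ and $e=O_p(\lambda_n\sqrt n)=o_p(1)$. The remaining steps move the intercept by at most $\lambda_n\sqrt n$, so $b_{n+1}=o_p(1)$. By (3), also $K^{-1}\sum_ku_k^2=O_p(\lambda_n^2)$. Thus $\xi_n\le R(\lambda_n)=o_p(1)$. ∎

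### B.4 Proof of Theorem 3

Use the example of Section 4.2 with $q=4$, $\epsilon=1/(10P)$ and $a\le\sigma=\epsilon/8$. Write $z_t=w_0^{(t)}$. For every sample and every $\lambda$,
$$z_{t+1}=z_t-\lambda(\tanh z_t+\pi_t)\operatorname{sech}^2z_t,\qquad|\pi_t|\le\epsilon/4,$$
where $\pi_t$ is the batch average of $a\tanh w_\kappa-Y$. The value $z_t$ is continuous in $\lambda$.

**Step 1: coverings.** Let $G$ be a large constant, let $\bar\lambda=2G$, and consider $\lambda\in[G,2G]$. Put
$$L=\log G,\qquad J_0=[-\epsilon,\epsilon],\qquad J_{\pm1}=\pm[1,L].$$
For large $G$, the following implications and their mirror images hold:
$$\begin{aligned}
z_t=\epsilon&\ \Longrightarrow\ z_{t+1}\le\epsilon-G\epsilon/2\le-L,\\
z_t=1&\ \Longrightarrow\ z_{t+1}\le1-0.3G\le-\epsilon,\\
z_t=L&\ \Longrightarrow\ z_{t+1}\ge L-16/G\ge\epsilon .
\end{aligned}$$
By the intermediate value theorem, if $z_t$ maps a parameter interval onto $J_0$, then the image of that interval under $z_{t+1}$ contains $[-L,L]$. If $z_t$ maps it onto $J_{\pm1}$, then its image under $z_{t+1}$ contains $J_0$.

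Choose the initial value $z_1>1$ to solve $(3G/2)\tanh z_1\operatorname{sech}^2z_1=z_1$. Since $|\pi_1|/\tanh z_1\le0.04$, we have $z_2\ge0.3$ at $\lambda=G$ and $z_2\le-0.28$ at $\lambda=2G$. Thus the image of $[G,2G]$ under $z_2$ contains $J_0$.

If the image of a compact interval under a continuous function contains a compact interval $J$, then some compact subinterval has image exactly $J$. Applying this fact repeatedly gives the following conclusion. Prescribe one of $J_0,J_1,J_{-1}$ for each time $2,\dots,T+1$. Suppose that $J_0$ is prescribed at the first and last of these times, and at one or both of any two consecutive times. Then some $\lambda\in[G,2G]$ follows the prescription and has $z_{T+1}=0$.

**Step 2: recording the signs.** Mark every second step of the last epoch, omitting steps 1 and 2. Call a marked step *useful* if the first observation in its batch is the only training observation in its category and does not belong to the first batch of training.

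The expected number of useful steps is at least $3n/(8B)-O(1)$. Changing one category changes this number by at most 2. By the Efron–Stein and Chebyshev inequalities, there are at least $n/(4B)$ useful steps with probability tending to one.

At a useful step with category $k$, prescribe $J_{-s_k}$. At all other times prescribe $J_0$. Let $\lambda^\circ$ be a rate given by Step 1. Its prediction errors are $v_k=a\tanh w_k^{(T+1)}$.

A visit to an observation in category $k$ changes $w_k$ by $-(\lambda a/B)(f-Y)\operatorname{sech}^2w_k$, and $|f-Y|\le2$. Hence $|w_k|\le4PGa\nu_k/B$ at all times. Take $a$ so small that $4PGa/B\le1/2$.

Consider the category $k$ of a useful step. Its residuals in the earlier epochs have absolute values summing to at most $(P-1)(5\epsilon/4)\le1/8$. Its last residual satisfies $-s_k(f-Y)\ge0.73$, and $\operatorname{sech}^2w_k\ge1/2$ throughout. Thus $s_kw_k^{(T+1)}\ge0.24\,Ga/B$, and
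$$s_kv_k\ge Ga^2/(5B).$$

The signs of the other categories are not used to choose $\lambda^\circ$. They therefore contribute $O_p(\sqrt n)$ to $\sum_ks_kv_k$. By (3), $\sum_kv_k^2\le32P^2G^2a^4n/B^2$ with probability tending to one. With $b=0$, the left side of (4) is at least
$$\frac{Ga^2}{4B^2}\Big(\frac\sigma{20}-64P^2Ga^2\Big)-o_p(1).$$
The constant term is positive when $a$ is small.

Since $T=Pn/B$, the Lipschitz bound in Appendix B.2 shows that, for large $\alpha$, some $\lambda^*\in\Lambda_n$ has predictions uniformly within $1/n$ of those at $\lambda^\circ$. Passing to $\lambda^*$ changes the left side of (4) by $o(1)$. Lemma 5 gives $\Pr\{R(\hat\lambda)\ge c\}\to1$.

**Step 3: the best risk.** Choose $\lambda_n\in\Lambda_n\cap[n^{-3/4},2n^{-3/4}]$. For large $n$, the iterates satisfy $|z_t|\le z_1$, because the steps are small and point toward zero when $|z_t|\ge1/2$. Put $x_t=\int_0^{z_t}\cosh^2y\,dy$. Taylor's theorem gives
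$$x_{t+1}=x_t-\lambda_n\tanh z_t+d_t,\qquad d_t=-\lambda_n\pi_t+O(\lambda_n^2).$$

Within each of the $P$ epochs, the partial sums of the labels are uniformly $O_p(\sqrt n)$. Moreover $|w_k|\le C\lambda_n\nu_k$. By (3), the terms $a\tanh w_\kappa$ contribute $O_p(\lambda_nn)$ in total to the partial sums of $\pi_t$. Hence
$$e=O_p(\lambda_n\sqrt n+\lambda_n^2n)=o_p(1).$$
Lemma 6 yields $z_{T+1}=o_p(1)$. Together with $K^{-1}\sum_kw_k^2=O_p(\lambda_n^2)$, this gives $\xi_n\le R(\lambda_n)=o_p(1)$. ∎

### B.5 Proof of Corollary 4

Prediction errors are uniformly bounded, and $S_0$ is independent of the trained networks and of $\hat\lambda$. Therefore $L_0(\hat\lambda)-R(\hat\lambda)=o_p(1)$ and $E\{L_0(\hat\lambda)\}=E\{R(\hat\lambda)\}$. For the rate $\lambda_n$ in the preceding proofs,
$$E\{\inf_\Lambda L_0\}\le E\{R(\lambda_n)\}\to0 .$$
Thus $L_0(\hat\lambda)\ge c/2$ with probability bounded away from zero, while $\inf_\Lambda L_0\to0$ in mean. All three claims follow. ∎
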